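\documentclass[10pt,journal,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\half}{\tfrac12}

\title{A Short Proof of the Yan--Ishii Theorem on Secure Synchronization of Pulse-Coupled Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a protocol of Yan and Ishii for pulse-coupled oscillators with unequal frequencies and misbehaving neighbors. Their theorem assumes a $(2f+1)$-robust digraph, an $f$-local attack, and a bound on the initial spread of phases and frequencies. It states that the normal oscillators either detect the attack or synchronize. We give a short, self-contained proof. The idea is to follow the firing times of the oscillators instead of their phases. In these variables the protocol is a synchronous averaging iteration without delays, and one contraction inequality yields safety, frequency synchronization, and phase synchronization. The proof works under a weaker initial condition. With $N$ oscillators, $R$ of them normal, and averaging weights at least $\alpha$, the coefficient $4NR/\alpha^{2NR}$ of the initial frequency spread is replaced by $2^R+2$. The variant based on relative frequencies is also covered, with the same additional phase margin as in the original work.
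\end{abstract}

\section{Introduction}\label{sec:intro}
Pulse-coupled oscillators (PCOs) arose as a model of fireflies and pacemaker cells \cite{mirollo}, and they now serve as a way to align clocks with very little communication. For cooperative networks, synchronization has been studied under minimal connectivity \cite{proskurnikov} and with adjustable frequencies \cite{nishimura}.

When some nodes are hostile, a receiver can no longer react to every pulse. Protocols that limit the effect of false pulses are given in \cite{wang1,wang2} for dense graphs and in \cite{iori1,iori2} for robust graphs. These works deal with identical frequencies. Yan and Ishii \cite{yan} removed this restriction by correcting both phases and frequencies with rules of the mean-subsequence reduced (MSR) type. Such rules discard extreme inputs before averaging, and they are well understood for real-valued consensus \cite{dolev,zhang,leblanc,vaidya}. The main result of \cite{yan} (Theorems~1 and~2 there) says that, on a $(2f+1)$-robust graph under an $f$-local attack, normal oscillators that start close enough either detect the attack or synchronize exponentially fast.

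The only proof of this result that we know of is the original one. It follows the network from one event to the next, so that each update uses outdated information. This leads to extrema over sliding windows, a virtual reference oscillator, and a case analysis over event types. Two separate convergence arguments are then given, one for frequencies and one for phases.

We show that these devices can be avoided. The contributions are as follows.

1) We compare the $k$-th firing times of the normal oscillators. A phase correction puts an oscillator where it would be had it fired at the midpoint of a trimmed range of these times. Consequently, firing times and frequencies obey the same kind of synchronous recursion (Lemma~\ref{lem:round}).

2) We prove one inequality for such recursions (Lemma~\ref{lem:contract}), and derive both safety and convergence from it. Safety no longer depends on how fast the frequencies converge.

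3) Under the graph and attack assumptions of \cite{yan}, we obtain its conclusions whenever $\Delta(0)+(2^R+2)\delta<1/2$ (Theorems~\ref{thm:stealthy} and~\ref{thm:main}). Here $R$ is the number of normal nodes, their initial phases lie in $[0,1/2)$ with spread $\Delta(0)$, and their initial frequencies lie in $[1,1+\delta]$. The initial condition of \cite{yan} implies this one.

The ingredients come from distributed computing. Treating clock synchronization as approximate agreement in rounds, with a fault-tolerant midpoint, is due to Welch and Lynch \cite{welch}. Khanchandani and Lenzen \cite{khanchandani} track the spread of the $k$-th pulse times and also correct frequencies, on complete graphs with identifiable senders. Our proof of Lemma~\ref{lem:contract} grows two sets backward in time until they meet, as Charron-Bost, F\"ugger, and Nowak do for rooted graphs \cite[Lemma~6]{cfn1}, and combines this with the neighbor count used in \cite{zhang,leblanc}. What we add is the exact reduction of the protocol of \cite{yan} to this setting and the resulting proof. No result from these papers is assumed.

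Section~\ref{sec:pre} recalls robust graphs, and Section~\ref{sec:form} states the problem. Section~\ref{sec:main} contains the protocol and the proof. Section~\ref{sec:rel} treats relative frequencies, and Section~\ref{sec:con} concludes.

\section{Preliminaries: Network Robustness}\label{sec:pre}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $N\ge2$ nodes. Node $j$ is an in-neighbor of node $i$ if $i$ hears $j$, and $d_i$ denotes the number of in-neighbors of $i$.

\begin{definition}[Robustness \cite{zhang,leblanc}]
The digraph is $r$-robust if, whenever $A,B\subset\mathcal V$ are nonempty and disjoint, one of the two sets contains a node with at least $r$ in-neighbors outside that set.
\end{definition}

In a $(2f+1)$-robust digraph, every node satisfies
\begin{equation}\label{eq:degree}
d_i\ge 2f+1\quad\text{or}\quad d_i=0.
\end{equation}
This is trivial for $f=0$. For $f\ge1$, take $A=\{i\}$ and $B=\mathcal V\setminus\{i\}$. No node of $B$ has two in-neighbors outside $B$, so $d_i\ge2f+1$.

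\section{Problem Formulation}\label{sec:form}
We use the model of \cite{yan}. Node $i$ has a phase $\phi_i(t)$ that grows at the rate $\omega_i(t)$, its frequency. On reaching $1$, the node fires and its phase restarts from $0$. The pulse is heard without delay. Simultaneous events may be processed in any order.

\subsection{Attack model}
The nodes that follow the protocol are called normal. They form a set $\cR$ of size $R$, and we take $R\ge2$, since otherwise there is nothing to synchronize. The remaining nodes are misbehaving. They choose the times and contents of their pulses freely.

\begin{assumption}[$f$-local attack]\label{as:local}
Each normal node has at most $f$ misbehaving in-neighbors.
\end{assumption}

\subsection{Resilient synchronization}
Throughout the paper, the normal nodes start with
\[
\phi_i(0)\in[0,\half),\qquad \omega_i(0)\in\Omega\triangleq[1,1+\delta].
\]
The constant $\delta$ is written $\delta(0)$ in \cite{yan}. Phases are compared on the circle $\mathbb R/\mathbb Z$, and $\Delta(t)$ is the least length of an arc that covers the normal phases at time $t$.

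\begin{definition}
Resilient synchronization consists of two properties.
\begin{enumerate}
\item \emph{Safety:} $\Delta(t)<\half$ and $\omega_i(t)\in\Omega$ for all $i\in\cR$ and $t\ge0$.
\item \emph{Synchronization:} $\Delta(t)\to0$ and $\omega_i(t)-\omega_j(t)\to0$ for all $i,j\in\cR$ as $t\to\infty$.
\end{enumerate}
\end{definition}

\section{Resilient Synchronization of Pulse-Coupled Oscillators}\label{sec:main}

\subsection{The algorithm of Yan and Ishii}
Algorithm~\ref{alg} restates \cite[Algorithm~1]{yan}. If $d_i=2f+1$, the same pulse triggers both assignments in Step~2, as in the analysis of \cite{yan}. An attack is \emph{stealthy} if no normal node ever raises an alarm.

\begin{algorithm}[t]
\caption{The protocol of \cite{yan} at a normal node $i$}\label{alg}
Initially, $c_i=\bar z_i=\underline z_i=0$ and no value is stored.

\smallskip
1:\: When firing, attach the current frequency to the pulse.

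\smallskip
2:\: For each incoming pulse, store its value and increase $c_i$ by one. Then:
\begin{itemize}
\item If $c_i=f+1$, set $\bar z_i=1-\phi_i$ when $\phi_i\in[\half,1)$, and $\bar z_i=0$ otherwise.
\item If $c_i=d_i-f$, set $\underline z_i=-\phi_i$ when $\phi_i\in[0,\half)$, and $\underline z_i=0$ otherwise.
\end{itemize}

3:\: After each firing, when $\phi_i$ first reaches $\half$:
\begin{itemize}
\item[a)] If $c_i>d_i$, raise an alarm, which reports an attack to the system. Leave $\phi_i$ and $\omega_i$ unchanged.
\item[b)] Otherwise, add $(\bar z_i+\underline z_i)/2$ to $\phi_i$. With $f_i\triangleq c_i-(d_i-f)$, discard the $f_i$ smallest and the $f_i$ largest stored values. Replace $\omega_i$ by a convex combination of $\omega_i$ and the retained values, with all weights at least $\alpha>0$.
\end{itemize}
In both cases, erase the stored values and set $c_i=0$.
\end{algorithm}

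\subsection{Performance analysis}
The hypothesis on the graph is that of \cite{yan}.

\begin{assumption}\label{as:robust}
The digraph $\mathcal G$ is $(2f+1)$-robust.
\end{assumption}

Applying it to two normal singletons gives a normal node with $d_i\ge2f+1$. For $c_i=d_i$, the rule of this node has at least two weights. Hence the protocol requires $\alpha\le\half$.

We work under the initial condition
\begin{equation}\label{eq:init}
\Delta(0)+(2^R+2)\delta<\half .
\end{equation}
Since $\alpha\le\half$, it follows from the condition used in \cite{yan}, namely
\begin{equation}\label{eq:initYI}
\Delta(0)+\frac{4NR}{\alpha^{2NR}}\,\delta<\half .
\end{equation}

For $x\in\mathbb R^{\cR}$, write $[x]\triangleq[\min x,\max x]$, and let $\|x\|$ be the length of this interval. The next definition describes both corrections made by the protocol. Its condition (ii) is the safe averaging property of \cite{cfn2}, applied to a trimmed interval.

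\begin{definition}\label{def:avg}
Let $0<\lambda\le\half$. A number $y$ is a \emph{$\lambda$-average of $x$ at $i\in\cR$} if there is an interval with $x_i\in[l,h]\subseteq[x]$ such that
\begin{enumerate}
\item[(i)] at most $f$ normal in-neighbors $j$ of $i$ have $x_j<l$, and at most $f$ have $x_j>h$;
\item[(ii)] $\lambda h+(1-\lambda)l\le y\le\lambda l+(1-\lambda)h$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:contract}
Let Assumptions~\ref{as:local} and~\ref{as:robust} hold. Suppose that
\[
x(n+1)=y(n)+p(n),\qquad 1\le n<k,
\]
in $\mathbb R^{\cR}$, where each $y_i(n)$ is a $\lambda$-average of $x(n)$ at $i$. Then $\|x(k)\|\le\|x(1)\|+\sum_{n<k}\|p(n)\|$. If $k\ge R$, then also
\begin{equation}\label{eq:contract}
\|x(k)\|\le(1-\lambda^{R-1})\max_n\|x(n)\|+2\max_n\|p(n)\|,
\end{equation}
where both maxima are over $k-R<n<k$.
\end{lemma}

\begin{proof}
The first claim follows from $[y(n)]\subseteq[x(n)]$. For the second, define the gap between nonempty sets $A,B\subseteq\cR$ by
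\[
g_n(A,B)\triangleq\min_{i\in A}x_i(n)-\max_{i\in B}x_i(n).
\]
We claim that if $A$ and $B$ are disjoint, then one of them can be enlarged by one normal node so that the new pair $(A',B')$ satisfies
\begin{equation}\label{eq:gap}
\begin{split}
g_{n+1}(A,B)\le{}&\lambda g_n(A',B')\\
&+(1-\lambda)\|x(n)\|+\|p(n)\|.
\end{split}
\end{equation}

Omit the index $n$. By Definition~\ref{def:avg}, each of the inequalities
\begin{align}
y_i&\le\lambda x_j+(1-\lambda)\max x,\label{eq:up}\\
y_i&\ge\lambda x_j+(1-\lambda)\min x\label{eq:low}
\end{align}
holds for $j=i$ and for all but at most $f$ normal in-neighbors $j$ of $i$. By robustness, a node $i$ in one of the two sets has at least $2f+1$ in-neighbors outside that set. Suppose $i\in A$, the other case being symmetric. At least $f+1$ of these in-neighbors are normal, so one of them, $j$, satisfies \eqref{eq:up}. Put $A'=A\cup\{j\}$ and $B'=B$. Each node of $A'$ bounds some entry of $y$ on $A$ through \eqref{eq:up}, and each node of $B'$ bounds its own entry through \eqref{eq:low}. Thus
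\begin{align*}
\min\nolimits_A y&\le\lambda\min\nolimits_{A'}x+(1-\lambda)\max x,\\
\max\nolimits_B y&\ge\lambda\max\nolimits_{B'}x+(1-\lambda)\min x.
\end{align*}
Subtracting gives \eqref{eq:gap}, since adding $p$ increases a gap by at most $\|p\|$.

Now start from two singletons with $g_k(A,B)=\|x(k)\|$, and apply \eqref{eq:gap} for $n=k-1,k-2,\dots$ until the sets intersect. This takes at most $R-1$ steps, because $|A|+|B|$ starts at $2$ and grows by one in each step. Intersecting sets have a nonpositive gap. Therefore
\[
\|x(k)\|\le\sum_{q=1}^{R-1}\lambda^{q-1}\big((1-\lambda)\|x(k-q)\|+\|p(k-q)\|\big),
\]
which implies \eqref{eq:contract} because $\lambda\le\half$.
\end{proof}

We now turn to the oscillators. For $i\in\cR$ and $k\ge1$, let $\tau_i(k)$ be the time of the $k$-th firing of $i$, and let $w_i(k)$ be its frequency at that time. The node next executes Step~3 at
\[
u_i(k)\triangleq\tau_i(k)+\frac1{2w_i(k)} .
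\]
Set $u_i(0)\triangleq0$ and $T_k\triangleq\min\tau(k)$. \emph{Round $k$} of node $i$ runs from $u_i(k-1)$ to $u_i(k)$. Within it, the phase advances at the constant rate $w_i(k)$. We call round $k$ \emph{regular} if
\begin{equation}\label{eq:regular}
\begin{gathered}
{}[w(k)]\subseteq\Omega,\qquad \max u(k-1)<T_k,\\
\|\tau(k)\|<\half-2\delta .
\end{gathered}
\end{equation}
In the next lemma we omit the index $k$, and a prime refers to round $k+1$.

\begin{lemma}\label{lem:round}
Let Assumptions~\ref{as:local} and~\ref{as:robust} hold, and let round $k$ be regular. Then $[w']\subseteq[w]$ and $\tau'=m+p$, where
\begin{equation}\label{eq:mp}
[m]\subseteq[\tau],\qquad[p]\subseteq[1-\delta,1],\qquad\|p\|\le\|w\|,
\end{equation}
and the following statements hold.
\begin{enumerate}
\item If $i\in\cR$ raises no alarm in round $k$, then $w_i'$ is an $\alpha$-average of $w$ at $i$, and $m_i$ is a $\half$-average of $\tau$ at $i$.
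\item $\max\tau<u_i<T_{k+1}$ for all $i\in\cR$.
\item For $t\in[T_k,T_{k+1}]$, all normal frequencies lie in $[w]$, and
\[
\Delta(t)\le(1+\delta)\|\tau\|+\|w\|<\half .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i\in\cR$. By \eqref{eq:regular},
\begin{equation}\label{eq:halfturn}
w_i\|\tau\|\le(1+\delta)\|\tau\|<\half-\delta .
\end{equation}
Hence $\max\tau<u_i$, and the whole interval $[\tau]$ lies inside round $k$ of node $i$.

If $i$ raises an alarm or $d_i=0$, it makes no correction, and we put $m_i=\tau_i$. For $d_i=0$, statement 1) holds with one-point intervals. In the remaining case, $c_i\le d_i$ and, by \eqref{eq:degree}, $d_i\ge2f+1$. Node $i$ counts the $k$-th pulse of each normal in-neighbor. We call these pulses \emph{expected}. There are at least $d_i-f$ of them. So $0\le f_i\le f$, and at most $f_i$ counted pulses are unexpected, whoever sent them.

\emph{Frequency correction.} Let $[l,h]$ be the smallest interval containing $w_i$ and the retained values. Only unexpected pulses can carry values outside $[w]$. All such values are therefore discarded, and $[l,h]\subseteq[w]$. Condition (i) of Definition~\ref{def:avg} holds because at most $f$ values are discarded on each side. Condition (ii) holds for $w_i'$ because $l$ and $h$ both receive weight at least $\alpha$.

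\emph{Phase correction.} Let $a\le b$ be the arrival times of pulses number $f+1$ and $d_i-f$. At most $f$ pulses are unexpected, so $a\ge\min\tau$. At least $d_i-f$ are expected, so $b\le\max\tau$. Now take
\[
l=\min\{a,\tau_i\},\qquad h=\max\{b,\tau_i\},\qquad m_i=\frac{l+h}2 .
\]
At most $f$ counted pulses arrive before $a$, and at most $f_i$ arrive after $b$. Thus $m_i$ is a $\half$-average of $\tau$ at $i$, which completes 1). By \eqref{eq:halfturn}, the phase of $i$ at a time $t\in[\tau]$ is $1-w_i(\tau_i-t)\in(\half,1)$ if $t<\tau_i$, and $w_i(t-\tau_i)\in[0,\half)$ otherwise. Step~2 therefore gives
\[
\bar z_i=w_i(\tau_i-l),\qquad\underline z_i=w_i(\tau_i-h),
\]
and the phase correction equals $w_i(\tau_i-m_i)$.

\emph{Trajectory.} In every case we now have $w_i'\in[w]$ and $m_i\in[\tau]$, and the phase just after Step~3 is
\[
\half+w_i(\tau_i-m_i)=w_i(u_i-m_i)\in(0,1).
\]
Let $\Phi_i(t)$ be the phase lifted to the real line, with $\Phi_i(\tau_i)=0$. Then
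\[
\Phi_i(t)=\begin{cases}
w_i(t-\tau_i), & T_k\le t<u_i,\\
w_i(u_i-m_i)+w_i'(t-u_i), & u_i\le t\le\tau_i'.
\end{cases}
\]
Since $m_i<u_i$, the second line is $t-m_i$ times a convex combination of $w_i$ and $w_i'$. So both lines have the form
\begin{equation}\label{eq:form}
\Phi_i(t)=v_i(t-s_i),\qquad v_i\in[w],\quad s_i\in[\tau],
\end{equation}
where $v_i$ and $s_i$ depend on $t$.

At $t=\tau_i'$, this reads $1=v_i(\tau_i'-m_i)$. Hence $p_i\triangleq\tau_i'-m_i$ lies in $[1/\max w,1/\min w]$, and \eqref{eq:mp} follows from $[w]\subseteq\Omega$. As $T_{k+1}\ge\min\tau+1-\delta$ and $u_i\le\max\tau+\half$, we get
\begin{equation}\label{eq:sep}
T_{k+1}-u_i\ge\half-\delta-\|\tau\|>0,
\end{equation}
which completes 2).

Finally, let $t\in[T_k,T_{k+1}]$. Then $\omega_i(t)\in\{w_i,w_i'\}\subseteq[w]$. In \eqref{eq:form} we have $-\|\tau\|\le t-s_i\le1$, because $\Phi_i(t)\le1\le v_i$. For $i,j\in\cR$, it follows that
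\begin{align*}
\Phi_i(t)-\Phi_j(t)&=v_j(s_j-s_i)+(v_i-v_j)(t-s_i)\\
&\le(1+\delta)\|\tau\|+\|w\|.
\end{align*}
Together with \eqref{eq:halfturn} and $\|w\|\le\delta$, this proves 3).
\end{proof}

Combining the two lemmas shows that regularity persists until an alarm is raised.

\begin{lemma}\label{lem:safe}
Let Assumptions~\ref{as:local} and~\ref{as:robust} and condition \eqref{eq:init} hold. If no normal node raises an alarm in rounds $1,\dots,k-1$, then rounds $1,\dots,k$ are regular, and the safety conditions hold on $[0,T_{k+1}]$.
\end{lemma}

\begin{proof}
Put $H\triangleq\Delta(0)+2^R\delta$, so that \eqref{eq:init} says $H<\half-2\delta$. We prove by induction that round $k$ is regular and $\|\tau(k)\|\le H$.

The time $\tau_i(1)=(1-\phi_i(0))/\omega_i(0)$ is positive and lies between $1-\phi_i(0)-\delta$ and $1-\phi_i(0)$. So $\|\tau(1)\|\le\Delta(0)+\delta$, which settles $k=1$. For $k>1$, Lemma~\ref{lem:round} for the earlier rounds gives the first two conditions in \eqref{eq:regular}. It also allows us to apply Lemma~\ref{lem:contract} to $\tau$, with $\lambda=\half$ and $\|p(n)\|\le\delta$. If $k<R$, we obtain $\|\tau(k)\|\le\Delta(0)+k\delta\le H$. If $k\ge R$, we obtain
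\[
\|\tau(k)\|\le(1-2^{1-R})H+2\delta\le H.
\]

Safety on $[T_1,T_{k+1}]$ now follows from statement 3) of Lemma~\ref{lem:round}. No correction occurs before $T_1\le1$, so $\Delta(t)\le\Delta(0)+\delta<\half$ on $[0,T_1]$.
\end{proof}

The two main theorems of \cite{yan} follow, with \eqref{eq:init} in place of \eqref{eq:initYI}.

\begin{theorem}\label{thm:stealthy}
Let Assumptions~\ref{as:local} and~\ref{as:robust} and condition \eqref{eq:init} hold. Under any stealthy attack, Algorithm~\ref{alg} achieves resilient synchronization. Moreover, $\Delta(t)$ and $\max_{i,j\in\cR}|\omega_i(t)-\omega_j(t)|$ decay exponentially in $t$.
\end{theorem}

\begin{proof}
All rounds are regular by Lemma~\ref{lem:safe}. Since $\delta<\frac14$, \eqref{eq:mp} gives $\frac34\le T_{k+1}-T_k\le\frac32$. In particular $T_k\to\infty$, so safety holds at all times.

By Lemma~\ref{lem:round}, inequality \eqref{eq:contract} applies to $w$ with $\lambda=\alpha$ and $p=0$, and to $\tau$ with $\lambda=\half$ and $\|p(n)\|\le\|w(n)\|$. Fix $\rho\in(0,1)$ with
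\[
\rho^{R-1}>1-\alpha^{R-1}\ge1-2^{1-R}.
\]
Choose $C_1$, and then $C_2$, so large that
\begin{equation}\label{eq:exp}
\|w(k)\|\le C_1\rho^k,\qquad\|\tau(k)\|\le C_2\rho^k
\end{equation}
for $k<R$, and $(1-2^{1-R})C_2+2C_1\le\rho^{R-1}C_2$. Since $\rho^n\le\rho^{k-R+1}$ for $n>k-R$, induction with \eqref{eq:contract} extends \eqref{eq:exp} to all $k$.

For $t\in[T_k,T_{k+1}]$, statement 3) of Lemma~\ref{lem:round} now bounds both quantities in the theorem by $(C_1+2C_2)\rho^k$. Here $k\ge\frac23(t-1)$, because $T_{k+1}\le1+\frac32k$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:local} and~\ref{as:robust} and condition \eqref{eq:init} hold. Under Algorithm~\ref{alg}, either the normal nodes achieve resilient synchronization or an attack is reported. In the second case, safety holds up to the first alarm, and this alarm is correct: the node raising it has received at least two pulses from one misbehaving in-neighbor in that round.
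\end{theorem}

\begin{proof}
If there is no alarm, Theorem~\ref{thm:stealthy} applies. Otherwise, let $k$ be the first round with an alarm. By Lemma~\ref{lem:safe}, rounds $1,\dots,k$ are regular and safety holds until $T_{k+1}$. By statement 2) of Lemma~\ref{lem:round} for these rounds, every normal node ends round $k$ before $T_{k+1}$, having counted exactly one pulse from each normal in-neighbor. So the earliest alarm belongs to round $k$, and $c_i>d_i$ forces two pulses from some misbehaving in-neighbor.
\end{proof}

\begin{remark}
Lemma~\ref{lem:safe} uses only the bound $\|w(n)\|\le\delta$, because the phase correction itself absorbs the drift. This is why $\alpha$ does not appear in \eqref{eq:init}. In \cite{yan}, the drift is instead summed over all events. For the example of that paper, with $N=8$ and $R=6$, the coefficient of $\delta$ is $66$ in \eqref{eq:init} and at least $192\cdot2^{96}$ in \eqref{eq:initYI}.
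\end{remark}

\begin{remark}\label{rem:kbar}
In \cite[Remark~2]{yan}, the coefficient in \eqref{eq:initYI} is refined to $2\bar kR/\alpha^{\bar kR}$, where every normal node updates at least once in any $\bar k\ge1$ consecutive events. This coefficient is at least $2R\,2^R\ge2^R+2$, so the refined statement is covered as well.
\end{remark}

\section{Resilient Synchronization using Relative Frequencies}\label{sec:rel}
The second protocol of Yan and Ishii \cite[Algorithm~2]{yan} transmits no frequencies. Fix $\zeta\in(0,\half)$. Each normal node sends an additional \emph{start pulse} at phase $1-\zeta$, which is not counted in $c_i$. For a counted pulse, the receiver $i$ stores the ratio $\eta=\zeta/\theta$, where $\theta$ is the advance of its own phase since the corresponding start pulse. In Step~3b), it trims these ratios as before. It then multiplies $\omega_i$ by a convex combination of $1$ and the retained ratios, with weights at least $\alpha$.

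As in \cite{yan}, the rule presupposes that a receiver can pair the two pulses of a normal in-neighbor when both arrive in the same round. Every other counted pulse may contribute one arbitrary ratio. By Remark~\ref{rem:kbar}, the following result contains \cite[Theorem~3]{yan}.

\begin{theorem}\label{thm:rel}
Let Assumptions~\ref{as:local} and~\ref{as:robust} hold, and suppose that
\begin{equation}\label{eq:initrel}
\Delta(0)+(2^R+2)\delta<\half-\zeta .
\end{equation}
Then the conclusions of Theorems~\ref{thm:stealthy} and~\ref{thm:main} hold for the protocol just described.
\end{theorem}

\begin{proof}
The rule is that of Algorithm~\ref{alg} with stored values $w_i\eta$. Add to the definition of a regular round $k$ that each normal node $j$ sends a start pulse at time $\tau_j-\zeta/w_j$, and that this time exceeds $\max u(k-1)$. In such a round, both pulses of a normal in-neighbor $j$ arrive during round $k$ of $i$. Hence $\theta=w_i\zeta/w_j$ and $w_i\eta=w_j$. The expected pulses thus supply the same values as before, and the proof of Lemma~\ref{lem:round} is unchanged.

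It remains to carry the added condition through the induction in Lemma~\ref{lem:safe}. It holds in round $1$, since $\phi_j(0)<\half<1-\zeta$. If round $k$ is regular and $\|\tau\|\le H$, then \eqref{eq:sep} and \eqref{eq:initrel} give
\[
\tau_j'-\zeta/w_j'\ge T_{k+1}-\zeta>\max u .
\]
So node $j$ passes through phase $1-\zeta$ at time $\tau_j'-\zeta/w_j'$, after all corrections of round $k$. This is the added condition for round $k+1$. The proofs of Theorems~\ref{thm:stealthy} and~\ref{thm:main} now apply as written.
\end{proof}

\section{Conclusion}\label{sec:con}
We have reproved the secure synchronization theorem of Yan and Ishii for $(2f+1)$-robust graphs under $f$-local attacks. Written in terms of firing times, their protocol is a pair of synchronous averaging iterations, and the spread of the frequencies bounds the perturbation of the firing times. One contraction inequality then gives safety and exponential convergence unless an attack is detected. The argument needs only the initial condition \eqref{eq:init}, or \eqref{eq:initrel} for relative frequencies. We have not determined whether the exponential dependence on $R$ in these conditions is necessary.

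\end{document}
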